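\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Ent}{Ent}

\title{Solving MDPs in Nearly Linear Time\\ Through Mixing of the Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value Iteration converges faster than its discount factor suggests when the optimal policy induces a connected Markov chain. Yet it can take quadratic time even if that chain mixes in logarithmically many steps. We show that this cost is not inherent. Suppose that one optimal policy mixes in polylogarithmic time, and that its stationary distribution is bounded, either from above or from below, by a known distribution up to a polylogarithmic factor. Then the MDP can be solved to high accuracy in time nearly linear in its number of transitions. The bound holds for every discount factor and for the average reward, involves no action gap, and assumes nothing about the other policies. The main tool is a new algorithm for linear inequalities whose running time is nearly linear in a weighted $L^1$ distance to a solution.
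\end{abstract}

\section{Introduction} \label{sec:intro}

A Markov Decision Process (MDP) describes an agent whose actions steer a Markov chain and earn rewards. The oldest method for solving one is Value Iteration \citep{bellman,howard}. Each sweep reads all $N$ nonzero transition probabilities and shrinks the error by the discount factor $\gamma$, so the guarantee deteriorates as $\gamma\to1$. A recent line of work obtains rates better than $\gamma$ by assuming that the optimal policy induces a connected chain \citep{connected,revisiting}. In particular, Mustafin, Colla, Olshevsky and Paschalidis \citep{aps} replace the infinity norm by an average over states, weighted by an absolute probability sequence. They express the gain through the spectral gap of a Laplacian that depends on the iterates. This raises a basic question: is the cost of solving an MDP governed by the mixing time of its optimal policy?

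The published bounds known to us do not show this. For average reward, Zurek and Chen \citep{zurek} prove an error bound in terms of the hitting time $t_{\rm hit}$ of an irreducible optimal policy. Restarting anchored Value Iteration \citep{leeryu} then gives accuracy $\epsilon$ in $O(t_{\rm hit}\log(1/\epsilon))$ sweeps, but $t_{\rm hit}\ge n-1$ on $n$ states. Primal-dual methods based on mixing \citep{wang,jinsidford} assume that all policies mix, and they are polynomial in $1/\epsilon$. Variance-reduced methods \citep{tvrvi} are polynomial in $1/(1-\gamma)$, and the interior point method of \citep{brand} is superquadratic in $n$. For $N=O(n)$ and $\epsilon,1-\gamma\le1/n$, all these bounds are at least quadratic in $n$, however fast the optimal chain mixes.

We answer the question positively, given a one-sided estimate of the stationary distribution $\mu$ of the optimal chain. If that chain has mixing time $\tau$ and $\mu_{\min}=\min_s\mu(s)>0$, we solve the MDP at the cost of about $\tau/\mu_{\min}$ single-state backups per digit of accuracy. Value Iteration can need nearly that many full sweeps. A second algorithm needs only an upper bound on $\mu$, and so it permits large sets of rare or transient states.

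Several ingredients have precedents. Access times are taken from Lov\'asz and Winkler \citep{lovasz}, and restarting under an error bound is standard \citep{gilpin}. Our inequality solver simulates multiplicative weights in continuous time. It borrows the unbiased correction of SAGA \citep{saga}, retraction towards a stored point \citep{alacaoglu}, Poisson clocks \citep{even}, and sampling by local smoothness \citep{sidfordtian}. The second algorithm adapts the entropy analysis of the cut-matching game \citep{kkov} and keeps a short list of candidates, as in list-decodable estimation \citep{dks}.

\section{Mathematical setting} \label{sec:setting}

We consider an MDP with $n\ge2$ states, $m$ actions in each state, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1]$. The case $\gamma=1$ is the average reward criterion \citep{puterman}. We write $P_{sa}$ for the row vector $P(\cdot|s,a)$ and $N\ge nm$ for the total number of nonzero transition probabilities. The Bellman operator and the Bellman equation are
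\begin{equation} \label{eq:bellman}
(\T V)(s)=\max_a\,\bigl(r(s,a)+\gamma P_{sa}V\bigr),\qquad \T h^*=h^*+g^*\one .
\end{equation}
For $\gamma<1$, the solutions $h^*$ are the optimal values $V^*$ plus constants. For $\gamma=1$ we assume that a solution exists. A policy is \emph{greedy} for $V$ if it attains the maxima in $\T V$. An \emph{optimal policy} $\pi^*$ is one that is greedy for $h^*$, and $r^*,P^*$ denote its rewards and transition matrix.

A policy $\pi$ is \emph{$\epsilon$-optimal} if it loses at most $\epsilon$ per step from every state. For $\gamma<1$ this means $(1-\gamma)(V^*-V^\pi)\le\epsilon\one$, and for $\gamma=1$ it means average reward at least $g^*-\epsilon$. With $\spn(x)=\max x-\min x$, a policy greedy for $V$ is $\epsilon$-optimal whenever
\begin{equation} \label{eq:test}
\spn(\T V-V)\le\epsilon .
\end{equation}
This is the usual stopping test \citep{puterman}. It is passed if $\|V-h^*\|_\infty\le\epsilon/4$.

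\begin{assumption} \label{as:mixing}
Some optimal policy $\pi^*$ has a stationary distribution $\mu$ and an integer $\tau\ge1$ such that $\TV\bigl((P^*)^\tau(s,\cdot),\mu\bigr)\le1/4$ for all $s$.
\end{assumption}

Here $\TV$ is the total variation distance. By submultiplicativity \citep[Chapter 4]{levinperes},
\begin{equation} \label{eq:mixing}
\TV\bigl((P^*)^{j\tau}(s,\cdot),\mu\bigr)\le2^{-j}\quad\text{for all $s$ and $j\ge1$.}
\end{equation}
The assumption holds for some $\tau$ if $P^*$ is irreducible and aperiodic, as in \citep{aps}. It also allows transient states and several optimal policies.

We count arithmetic operations, evaluations of $\exp$ and $\ln$, and uniform random samples at unit cost. We take $\epsilon,\delta\in(0,1/2)$. The notation $\tO$ hides factors polylogarithmic in $N$, $1/\delta$, $\log(1/\epsilon)$ and the parameters $\tau,\kappa,H_w$ of the statement at hand.

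\section{Our Approach} \label{sec:approach}

Fix a probability vector $w$ on the states, and call $V$ \emph{centered} if $w^TV=0$. We choose $h^*$ centered. For a centered $V$, define
\[
e_V=V-h^*,\qquad g_V=\max_s\,(\T V-V)(s),\qquad \rho_V=g_V-g^*,
\]
and introduce the computable slacks and the unknown action gaps
\begin{align*}
z_V(s,a)&=V(s)+g_V-r(s,a)-\gamma P_{sa}V\ \ge0,\\
c(s,a)&=h^*(s)+g^*-r(s,a)-\gamma P_{sa}h^*\ \ge0 .
\end{align*}
Subtracting one from the other gives
\begin{equation} \label{eq:identity}
\gamma P_{sa}e_V-e_V(s)=c(s,a)+\rho_V-z_V(s,a).
\end{equation}
Since $c$ vanishes on $\pi^*$, we obtain $\gamma P^*e_V\le e_V+\rho_V\one$. This is the half of the two-sided comparison in \citep{aps} that involves only the optimal chain. The following quantity measures how much it says about $e_V$.

\begin{definition}
Let $P_w=\gamma P^*+(1-\gamma)\one w^T$ be the optimal chain with restarts from $w$. For a starting state $s$, take the infimum of $\E\sigma$ over randomized stopping times $\sigma$ at which this chain has law exactly $w$. The \emph{access time} $H_w$ is the maximum of these infima and $1$.
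\end{definition}

\begin{lemma} \label{lem:floor}
If $x$ is centered and $\gamma P^*x\le x+\rho\one$, then $\rho\ge0$. If also $H_w<\infty$, then $x\ge-H_w\rho\one$.
\end{lemma}
\begin{proof}
We have $P_wx\le x+\rho\one$. Evaluating at a minimizer of $x$ gives $\rho\ge0$. Along the chain $(S_t)$ with matrix $P_w$, the process $x(S_t)-\rho t$ is a supermartingale with bounded increments. Optional stopping gives $x(s)\ge w^Tx-\rho\,\E\sigma$.
\end{proof}

A small $\rho_V$ therefore bounds the error from below. It gives no comparable bound from above, because a few overestimated states can sustain each other through nearly optimal actions. We add a linear term to penalize this. Let
\[
d(s)=m+3+\#\{(s',a):P(s|s',a)>0\},\qquad D=\sum_sd(s)\le5N,\qquad \nu=d/D,
\]
and for a finite $H\ge H_w$ put $J(V)=g_V+\nu^TV/(3H)$. Lemma \ref{lem:floor} gives $e_V\ge|e_V|-2H\rho_V\one$, so every centered $V$ satisfies
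\begin{equation} \label{eq:sharp}
J(V)-J(h^*)=\rho_V+\frac{\nu^Te_V}{3H}\ \ge\ \frac{\rho_V}{3}+\frac{\nu^T|e_V|}{3H}.
\end{equation}
Thus $h^*$ minimizes a computable convex function whose suboptimality controls the \emph{average} error.

Two difficulties remain. The largest error can be of order $n$ times the average, so we need a solver whose cost depends only on the average. Also, an upper bound on $\mu$ does not identify a distribution with small access time. In that case a substitute has to be learned at each level of accuracy.

\section{Main result} \label{sec:main}

\begin{theorem} \label{thm:main}
Suppose Assumption \ref{as:mixing} holds and a probability vector $w$ is given. For every $\gamma\in(0,1]$, a randomized algorithm computes an $\epsilon$-optimal policy, with probability at least $1-\delta$, in time
\begin{enumerate}
\item[(a)] $\tO\bigl(N\kappa\tau\log(1/\epsilon)\bigr)$ if $w\le\kappa\mu$;
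\item[(b)] $\tO\bigl(N(\kappa\tau)^{O(1)}\log(1/\epsilon)\bigr)$ if $\mu\le\kappa w$.
\end{enumerate}
The algorithm is not given $\pi^*$, $\mu$, $\tau$ or $\kappa$.
\end{theorem}

Taking $w$ uniform, we get nearly linear time whenever $\tau$ and at least one of $1/(n\mu_{\min})$ and $n\mu_{\max}$ are polylogarithmic. Proposition \ref{prop:vi} shows that Value Iteration can need quadratic time when all three are. Part (a) can also be stated through the $L^2$ contraction studied in \citep{aps}, now required of the optimal chain alone.

\begin{corollary}
Suppose $P^*$ is irreducible and $\|P^*x\|_\mu^2\le(1-\lambda)\|x\|_\mu^2$ whenever $\mu^Tx=0$, where $\lambda>0$ and $\|x\|^2_\mu=\sum_s\mu(s)x(s)^2$. Then an $\epsilon$-optimal policy can be computed with probability at least $1-\delta$ in time
\[
\tO\left(\frac Nn\cdot\frac{\log(1/\epsilon)}{\lambda\,\mu_{\min}}\right).
\]
\end{corollary}

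Indeed, Fill's bound $4\TV((P^*)^t(s,\cdot),\mu)^2\le(1-\lambda)^t/\mu(s)$ \citep{fill} allows $\tau=\lceil\lambda^{-1}\ln(4/\mu_{\min})\rceil$. Part (a) itself follows from a statement that does not use Assumption \ref{as:mixing}.

\begin{theorem} \label{thm:access}
Given a probability vector $w$ with $H_w<\infty$, an $\epsilon$-optimal policy can be computed with probability at least $1-\delta$ in time $\tO(NH_w\log(1/\epsilon))$, without knowledge of $H_w$.
\end{theorem}

Both theorems rest on the following solver, which is not specific to MDPs.

\begin{theorem} \label{thm:solver}
Let $G$ be a matrix with at most $N\ge2$ rows, columns and nonzero entries, whose rows have $L^1$ norm at most $3$. Let $d_j$ count the nonzero entries of column $j$. Given $G$, a vector $z$ and numbers $L,\zeta>0$, a randomized algorithm runs in time
\[
O\bigl((N+L/\zeta)\log^5(N+L/\zeta)\bigr)
\]
with the following guarantee. If $Gf\le z$ has a solution with $\sum_jd_j|f_j|\le L$, then with probability at least $1/2$ it returns $\hat f$ with $G\hat f\le z+\zeta\one$.
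\end{theorem}

We call $\zeta$ the \emph{tolerance}. The output can be checked, so repetition reduces the failure probability geometrically. For matrices with boundedly many entries per row and column, the closest earlier bounds have $N\|f\|_\infty$ \citep{sherman}, $\sqrt N\|f\|_2$ \citep{sidfordtian} or $\sqrt N\|f\|_1$ \citep{cjst} in place of $L\approx\|f\|_1$. Each loses at least a factor $\sqrt N$ when $f$ is concentrated on a few coordinates, as it can be here.

\section{Proofs} \label{sec:proofs}

\subsection{The solver}

We begin with bounded degrees and a nonnegative solution.

\begin{lemma} \label{lem:core}
Let $A$ have $K\ge2$ rows and columns in total, entries in $[-1,1]$, and at most six nonzero entries in each row and column. Given $A$, $z$ and $L\ge1$, an algorithm runs in time $O((K+L)\log^3(K+L))$ with the following guarantee. If some $x^*\ge0$ satisfies $Ax^*\le z$ and $\|x^*\|_1\le L$, then with probability at least $1/2$ it returns a real vector $\hat x$ with $A\hat x\le z+\one$.
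\end{lemma}

\begin{proof}
Index vectors in $\mathbb R^K$ by the rows and then the columns of $A$, and put
\[
M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad
q=\begin{pmatrix}-z\\0\end{pmatrix},\qquad
u^*=\begin{pmatrix}0\\x^*\end{pmatrix}.
\]
Then $M^T=-M$, $Mu^*+q\le0$ and $q^Tu^*=0$. Hence
\begin{equation} \label{eq:skew}
(u-u^*)^T(Mu+q)=u^T(Mu^*+q)\le0\quad\text{for all }u\ge0 .
\end{equation}
Write $l\sim k$ if $M_{lk}\ne0$. Set $\bar Z=16(K+L\ln(2L))$ and $T=2\ln\bar Z$.

\textbf{The process.} The algorithm simulates vectors $X$ and $v>0$ in continuous time $t\in[0,T]$, starting from $X=0$ and $v=\one$. They determine
\[
\theta=MX+tq,\qquad u_k=e^{\theta_k}/v_k .
\]
To \emph{refresh} $k$ means to set $v_k=e^{\theta_k/2}$. This replaces both $u_k$ and $v_k$ by $\sqrt{u_kv_k}$ and leaves $\theta$ unchanged. There are three rules.
\begin{enumerate}
\item Between events, $v$ is constant and $\dot X=v$.
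\item Coordinate $k$ has a clock that rings at rate $\lambda_k=2(v_k+b_k)$, where $b_k=\sum_{l\sim k}v_l$. When it rings, add $\xi_k=(u_k-v_k)/\lambda_k$ to $X_k$ and refresh $k$.
\item Whenever $u_k\ge2v_k$, refresh $k$ at once.
\end{enumerate}
Just before any event we have $u\le2v$, so $|\xi_k|\le1/2$. The output $\hat x$ is the column part of $X(T)/T$.

\textbf{A supermartingale.} Let $Z=\sum_k(u_k+v_k)$ and $\Psi=Z-(u^*)^T\theta$. Between events,
\[
\dot\Psi=(u-u^*)^T(Mv+q).
\]
Refreshing $k$ decreases $\Psi$ by $\omega_k=(\sqrt{u_k}-\sqrt{v_k})^2$. A ring at $k$ also changes each $\theta_l$ by $M_{lk}\xi_k$, where $M_{kk}=0$. As $e^a\le1+a+a^2$ for $|a|\le1$, the resulting jump of $\Psi$, multiplied by $\lambda_k$, is at most
\[
(u_k-v_k)\sum_l(u_l-u_l^*)M_{lk}+\frac{(u_k-v_k)^2}{\lambda_k}\sum_{l\sim k}u_l-\lambda_k\omega_k .
\]
We have $(u_k-v_k)^2\le6v_k\omega_k$, $\sum_{l\sim k}u_l\le2b_k$ and $\lambda_k^2\ge16v_kb_k$. So the middle term is at most $\frac34\lambda_k\omega_k$, and the last term absorbs it. The first terms sum over $k$ to $(u-u^*)^TM(u-v)$. The total drift of $\Psi$ from Rules 1 and 2 is therefore nonpositive by \eqref{eq:skew}, and Rule 3 only decreases $\Psi$.

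Let $\sigma$ be the first time at which $Z\ge\bar Z$, or $T$ if that comes first. Up to $\sigma$, all rates, drifts and jumps are bounded. Compensating the jumps gives $\E\Psi(\sigma)\le\Psi(0)=2K$. For $a>0$ we have $u_k^*\ln a\le u_k^*\ln(2L)+a/2$. Since $\theta_k=\ln u_k+\ln v_k$, this gives $\Psi\ge Z/2-2L\ln(2L)$. Hence $\E Z(\sigma)\le\bar Z/4$, and $Z(\sigma)<\bar Z$ with probability at least $3/4$. In that case $\sigma=T$, and for each row $i$,
\[
T\,(A\hat x-z)_i=\theta_i(T)=\ln(u_iv_i)\le2\ln\bar Z=T .
\]

\textbf{The number of events.} Before $\sigma$ the total clock rate is at most $14\bar Z$. So with probability at least $3/4$, the number $Y$ of rings up to $\sigma$ is at most $56\bar ZT$. Rule 3 applies to $k$ only after $\theta_k$ has risen by at least $\ln2$ since the last refresh of $k$, or since time $0$. The total upward variation of all coordinates of $\theta$ up to $\sigma$ is at most
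\[
6\,(\bar ZT+Y/2)+T\sum_k(q_k)_+ .
\]
Moreover $\sum_k(q_k)_+\le\|Ax^*\|_1\le6L$. This shows that events do not accumulate before $\sigma$. It also shows that, with probability at least $1/2$, the process gives a valid output after $O(\bar ZT)$ events. We abort if this budget is exceeded.

Each $X_k$ is piecewise linear, so we store its slope and its value at its last change. Any $\theta_k$ is then available in constant time. An event at $k$ alters the clock rates and the next application of Rule 3 only for $k$ and its neighbors. We recompute these event times, redrawing the exponential clocks, and keep them in a priority queue. Each event costs $O(\log K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solver}]
Delete zero rows and columns, and let $\ell=\lceil\log_2N\rceil$. We rewrite the system using binary trees of depth at most $\ell$.

For column $j$, take a tree whose leaves are the nonzero positions $(i,j)$. Give each node a variable, with $f_j$ at the root, and require each child to equal its parent.

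For row $i$, take a tree whose leaves are the nonzero positions in that row. The value $y_{(i,j)}$ of a leaf is the sign of $G_{ij}$ times the variable at the corresponding column leaf. Let $W_\alpha$ be the sum of $|G_{ij}|$ over the leaves below a node $\alpha$. An internal node $\alpha$ with children $\beta,\beta'$ gets a variable $y_\alpha$ and the equation
\[
y_\alpha=(W_\beta/W_\alpha)\,y_\beta+(W_{\beta'}/W_\alpha)\,y_{\beta'} .
\]
At the root require $y_{\rm root}\le z_i/W_{\rm root}$.

Writing each equation as two inequalities gives a system $Bx\le z'$ of size $O(N)$. Its entries lie in $[-1,1]$, with at most three nonzero entries per row and six per column. A solution $f$ of $Gf\le z$ extends to a solution $x$ with
\[
\|x\|_1\le(\ell+2)\sum_jd_j|f_j| ,
\]
because column tree $j$ has fewer than $2d_j$ nodes and each row leaf has at most $\ell$ ancestors. Conversely, suppose $Bx\le z'+\zeta'\one$. Errors grow by at most $\zeta'$ per tree level and $W_{\rm root}\le3$, so $Gf\le z+3(2\ell+1)\zeta'\one$.

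Take $\zeta'=\zeta/(6\ell+3)$ and split $x$ into positive and negative parts. Lemma \ref{lem:core} applies to $A=[B,-B]$, the vector $z'/\zeta'$ and the norm bound $\max\{1,(\ell+2)L/\zeta'\}$.
\end{proof}

\subsection{A known target distribution}

\begin{proof}[Proof of Theorem \ref{thm:access}]
Suppose first that $H\ge H_w$ is known. We maintain a centered $V$ and a number $R\ge J(V)-J(h^*)$.

Evaluating $h^*+g^*\one=r^*+P_wh^*$ at a minimizer and a maximizer of $h^*$ shows that $0\le g^*\le1$. Then Lemma \ref{lem:floor} gives $h^*\ge-H\one$. Hence we may start from $V=0$ and $R=2$.

In one stage, consider the following system in $f\in\mathbb R^n$ and $b\in\mathbb R$:
\begin{equation} \label{eq:stage}
\gamma P_{sa}f-f(s)-b\le z_V(s,a)\ \ \forall s,a,\qquad w^Tf=0,\qquad b+\frac{\nu^Tf}{3H}\le-\frac R2 .
\end{equation}
It has size $O(N)$, and its rows have $L^1$ norm at most $3$. The variable $f(s)$ occurs in at most $d(s)$ inequalities, and $b$ in $nm+1$.

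If $J(V)-J(h^*)\ge R/2$, then $(f,b)=(-e_V,-\rho_V)$ solves \eqref{eq:stage}, by \eqref{eq:identity}. By \eqref{eq:sharp}, its weighted norm is at most $3HRD+3R(nm+1)\le21NHR$. Run the solver with $L=21NHR$ and $\zeta=R/16$, which takes time $\tO(NH)$. If it returns $(f,b)$, replace $V$ by $U=V+f-(w^Tf)\one$. Then $g_U\le g_V+b+2\zeta$, and so
\[
J(U)\le J(V)-R/2+4\zeta=J(V)-R/4 .
\]
If it returns nothing, keep $V$. Unless the solver has failed, we then have $J(V)-J(h^*)<R/2$. In both cases we may replace $R$ by $3R/4$.

By \eqref{eq:sharp}, $\|e_V\|_\infty\le3HDR$. So $V$ passes \eqref{eq:test} after $O(\log(NH/\epsilon))$ stages. Repeating each solver call logarithmically many times makes the total failure probability at most $\delta$.

The time bound holds whether or not $H\ge H_w$. We may therefore try $H=1,2,4,\dots$ until \eqref{eq:test} is passed.
\end{proof}

Theorem \ref{thm:main}(a) is deduced in Section \ref{sec:access}.

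\subsection{Learning the target distribution}

We now prove Theorem \ref{thm:main}(b). By doubling and \eqref{eq:test}, we may assume that upper bounds $\kappa$ and $\tau$ are known. Replace $w$ by $(w+\nu)/2$ and $\kappa$ by $2\kappa$, so that $\mu\le\kappa w$ and $d\le2Dw$. Set
\[
k=\lceil2\kappa\ln(8n)\rceil,\quad t_0=\tau\lceil\log_2(32k^2)\rceil,\quad \vartheta=\frac1{32k^2t_0},\quad I=\lceil576\,\kappa^2\vartheta^{-2}\ln n\rceil .
\]
We use a parameter $\eta\le1/(2I)$. Below, ``for small $\eta$'' means for $\eta$ below a fixed inverse polynomial in $\kappa$, $\tau$ and the logarithms hidden in $\tO$. If $1-\gamma>\eta$, then Value Iteration passes \eqref{eq:test} in $O(\eta^{-1}\log(1/\epsilon))$ sweeps. So assume $1-\gamma\le\eta$.

Call $V$ \emph{$R$-close} if it is centered, $w^T|e_V|\le R$ and $\rho_V\le\eta R$. For centered $U$ let $\Delta_U=e_U-(\min e_U)\one\ge0$. Since $\min e_U\le0$, identity \eqref{eq:identity} gives
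\begin{equation} \label{eq:super}
\gamma P_{sa}\Delta_U\le\Delta_U(s)+c(s,a)+\rho_U .
\end{equation}

\begin{lemma} \label{lem:weak}
Let $U$ be centered, $p\in(0,1)$ and $t=\tau\lceil\log_2(2/p)\rceil$. If $\eta t\le1/2$, then $\mu\{\Delta_U>4t\rho_U/p\}\le p$.
\end{lemma}
\begin{proof}
Choose $s_0$ with $\Delta_U(s_0)=0$. Iterating \eqref{eq:super} along $\pi^*$, with $\gamma^t\ge1/2$, gives $((P^*)^t\Delta_U)(s_0)\le2t\rho_U$. By Markov's inequality, the set has mass at most $p/2$ under $(P^*)^t(s_0,\cdot)$. Now use \eqref{eq:mixing}.
\end{proof}

The next lemma finds a distribution under which \emph{no} vector with small $\rho_U$ is overestimated on average.

\begin{lemma} \label{lem:target}
For small $\eta$, given an $R$-close $V$, one can compute $k$ probability vectors in time $\tO(N\eta^{-O(1)})$. With probability at least $1/2$, one of them, $w'$, satisfies
\begin{equation} \label{eq:target}
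(w')^T\Delta_U\le R/100\quad\text{for every centered $U$ with $\rho_U\le\eta R$.}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{A product of stochastic matrices.} We build a stochastic matrix $F$ with rows $F_s$, starting from the identity and storing it as a product of sparse factors. Each round first computes numbers $\ell(s,a)$ lying between $\sum_{s'}P(s'|s,a)\TV(F_s,F_{s'})$ and twice that value. To do so, apply $F$ to logarithmically many fresh vectors $\xi$ with independent Cauchy entries. The median of $|(F\xi)(s)-(F\xi)(s')|$ is within a factor $\sqrt2$ of $\|F_s-F_{s'}\|_1$ with high probability \citep{indyk}. We allow total failure probability $1/4$ for these estimates.

Next consider the following system in nonnegative variables $y(s,a)$ and $y_0(s)$:
\begin{equation} \label{eq:flow}
\begin{gathered}
y_0(s)+\sum_ay(s,a)=w(s),\qquad y_0(s)+\sum_{s',a}y(s',a)P(s|s',a)=w(s)\qquad\forall s,\\
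\sum_{s,a}y(s,a)z_V(s,a)\le2\eta R,\qquad \sum_{s,a}y(s,a)\ell(s,a)\ge\vartheta/\kappa .
\end{gathered}
\end{equation}
All coefficients are nonnegative. For such a system, Young's algorithm \citep{young} takes time $\tO(N/\eta^2)$ and does one of two things. It correctly reports infeasibility, or it returns a nonnegative point that meets all lower bounds and exceeds no upper bound by more than a factor $1+\eta$.

In the first case we stop. In the second, let $o(s)=y_0(s)+\sum_ay(s,a)$. Let $Q$ be the transition matrix that plays $a$ in $s$ with probability $y(s,a)/(2o(s))$ and otherwise stays at $s$. Replace $F$ by $QF$. By construction,
\begin{equation} \label{eq:Q}
Q(s,s)\ge1/2,\qquad |w^TQ-w^T|\le\eta\,w^T\ \text{ entrywise.}
\end{equation}

\textbf{There are at most $I$ factors.} Let $F'=QF$, and draw $s\sim w$ and $s'\sim Q(s,\cdot)$. The last constraint in \eqref{eq:flow} gives $\E\TV(F_s,F_{s'})\ge\vartheta/(8\kappa)$. Since $Q(s,s)\ge1/2$, we have $\E\TV(F_s,F'_s)\le2\,\E\TV(F_{s'},F'_s)$. The triangle inequality then gives $\E\TV(F_{s'},F'_s)\ge\vartheta/(24\kappa)$. Writing $\Ent$ for Shannon entropy, Pinsker's inequality yields
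\[
\E\Ent(F'_s)-\E\Ent(F_{s'})=\E\,\mathrm{KL}(F_{s'}\|F'_s)\ge\frac{\vartheta^2}{288\kappa^2}.
\]
By \eqref{eq:Q}, $\E\Ent(F_{s'})\ge\E\Ent(F_s)-\eta\ln n$. So $\sum_sw(s)\Ent(F_s)$, which lies in $[0,\ln n]$, increases by at least $\vartheta^2/(576\kappa^2)$ with each factor. We abort if more than $I$ factors appear, which requires a failed estimate.

\textbf{Rows drawn from $\mu$ are close.} Put $y(s,\pi^*(s))=\mu(s)/\kappa$, $y=0$ on other actions, and $y_0=w-\mu/\kappa$. This point satisfies the equations in \eqref{eq:flow}. It also satisfies the slack constraint, because by \eqref{eq:identity}
\[
\sum_s\mu(s)z_V(s,\pi^*(s))=\rho_V+(1-\gamma)\mu^Te_V\le\eta R+\eta\kappa R .
\]
When we stop, it must therefore violate the last constraint. So the stationary optimal chain $(S_t)$ has $\E\TV(F_{S_0},F_{S_1})<\vartheta$. Summing over $t_0$ steps and using \eqref{eq:mixing}, independent $s,s'\sim\mu$ satisfy
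\begin{equation} \label{eq:rows}
\E\TV(F_s,F_{s'})\le t_0\vartheta+\frac1{32k^2}=\frac1{16k^2}.
\end{equation}

\textbf{Following $F$ is cheap.} For a factor $Q$, let $c_Q(s)=\sum_ay(s,a)c(s,a)/(2o(s))$. By \eqref{eq:identity},
\[
c(s,a)\le z_V(s,a)+P_{sa}e_V-e_V(s)+\eta P_{sa}|e_V| .
\]
Together with \eqref{eq:flow} and \eqref{eq:Q}, this gives
\[
w^Tc_Q\le(1+\eta)\eta R+(w^TQ-w^T)e_V+\eta\,w^TQ|e_V|\le5\eta R .
\]
For every $U$ as in \eqref{eq:target}, inequality \eqref{eq:super} gives $\gamma Q\Delta_U\le\Delta_U+c_Q+\eta R\one$. Write $F=Q_j\cdots Q_1$ and iterate, using $\gamma^I\ge1/2$:
\begin{equation} \label{eq:cheap}
F\Delta_U\le2(\Delta_U+\phi),\qquad \phi=\sum_{i=1}^jQ_j\cdots Q_{i+1}(c_{Q_i}+\eta R\one).
\end{equation}
The vector $\phi\ge0$ does not depend on $U$. Since $(1+\eta)^I\le2$, we have $\mu^T\phi\le\kappa w^T\phi\le12\kappa I\eta R$.

\textbf{The output.} Draw $s_1,\dots,s_k$ independently from $w$ and compute their rows of $F$. Let $\beta_i$ be the entrywise minimum of those $F_{s_l}$ with $\TV(F_{s_l},F_{s_i})\le1/(2k)$. Its total mass is at least $1/2$. We output the $k$ normalized vectors $\beta_i$.

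Since $w\ge\mu/\kappa$, we may regard each sample as \emph{marked} with probability $1/\kappa$, and drawn from $\mu$ when marked. For each state $x$, let $M(x)$ be a median of $F(s,x)$ under $s\sim\mu$. Except with probability $ne^{-k/(2\kappa)}\le1/8$, every $x$ has a marked sample $s_l$ with $F(s_l,x)\le M(x)$. By \eqref{eq:rows}, except with probability $k\cdot2k/(16k^2)=1/8$, all marked rows lie within $1/(2k)$ of the first marked row. On these events, the output $w'$ for the first marked sample satisfies $w'\le2M$.

Now take any $U$ as in \eqref{eq:target}. By Lemma \ref{lem:weak} with $p=1/8$ and Markov's inequality, the set
\[
E=\{\Delta_U\le128\tau\eta R\}\cap\{\phi\le96\kappa I\eta R\}
\]
has $\mu(E)\ge3/4$. Hence $\sum_{s\in E}\mu(s)F(s,x)\ge M(x)/4\ge w'(x)/8$ for all $x$. By \eqref{eq:cheap},
\[
(w')^T\Delta_U\le8\max_{s\in E}(F\Delta_U)(s)\le16(128\tau+96\kappa I)\,\eta R ,
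\]
which is at most $R/100$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We maintain a list of at most $2\kappa$ centered vectors, one of which is $R$-close. Iterating \eqref{eq:bellman} for $\tau$ steps gives $\spn(h^*)\le\tau+\spn(h^*)/2$. Hence the list $\{0\}$ works for $R=2\tau/\eta$. One stage halves $R$ as follows.

\textbf{Generating candidates.} For each $V$ in the list, run the procedure of Lemma \ref{lem:target} logarithmically many times. Consider every resulting $w'$, every multiple $\hat\rho$ of $\eta R/8$ in $[0,\eta R]$, and every multiple $b$ of $R/100$ in $[-R,3\kappa R]$. For each choice, apply Theorem \ref{thm:solver} with $L=2DR$ and $\zeta=\eta R/16$ to
\begin{equation} \label{eq:lower}
\gamma P_{sa}f-f(s)\le z_V(s,a)-\hat\rho\ \ \forall s,a,\qquad w^Tf=0,\qquad (w')^Tf\ge b .
\end{equation}
Each returned $f$ gives a candidate $V+f-(w^Tf)\one$. The number of candidates is at most some $B=\tO(\kappa^3)$.

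Take the $R$-close $V$ and a $w'$ satisfying \eqref{eq:target}. By Lemma \ref{lem:weak} and $\mu^T|e_V|\le\kappa R$, some state has both $\Delta_V\le R$ and $|e_V|\le2\kappa R$. Thus $-3\kappa R\le\min e_V\le0$. Applying \eqref{eq:target} to $V$ shows that $-(w')^Te_V\in[-R/100,3\kappa R]$. So one of our choices has
\[
0\le\rho_V-\hat\rho\le\eta R/8,\qquad 0\le-(w')^Te_V-b\le R/100 .
\]
For this choice $f=-e_V$ solves \eqref{eq:lower}, and $d^T|e_V|\le L$. The resulting candidate $U_0$ satisfies
\[
\rho_{U_0}\le\rho_V-\hat\rho+2\zeta\le\eta R/4,\qquad (w')^Te_{U_0}\ge-R/100-2\zeta .
\]
Applying \eqref{eq:target} to $U_0$, we get for small $\eta$
\begin{equation} \label{eq:good}
w^T\Delta_{U_0}=-\min e_{U_0}=(w')^T\Delta_{U_0}-(w')^Te_{U_0}\le\frac{3R}{100},\qquad w^T|e_{U_0}|\le\frac{6R}{100}.
\end{equation}

\textbf{Shortening the list.} Discard each candidate whose $g_U$ exceeds the smallest one by more than $\eta R/4$. Since $\rho_U\ge0$ always, $U_0$ remains, and all remaining candidates have $\rho_U\le\eta R/2$. For remaining $U,U'$ define
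\begin{gather*}
\Gamma(U,U',s)=\sum_xw(x)\bigl[(U-U')(x)-(U-U')(s)\bigr]_+,\\
C(U)=\{s:\Gamma(U,U',s)\le R/25\text{ for all remaining }U'\}.
\end{gather*}
These sets are found by sorting, in time $\tO(B^2n)$. Among the candidates with $w(C(U))\ge1/(2\kappa)$, choose a maximal family whose sets $C(U)$ are disjoint. It has at most $2\kappa$ members and is the new list.

We check that it contains an $R/2$-close vector. The vector $U_0-U'$ differs from $\Delta_{U_0}-\Delta_{U'}$ by a constant, so
\[
\Gamma(U_0,U',s)\le w^T\Delta_{U_0}+\Delta_{U'}(s).
\]
Apply Lemma \ref{lem:weak} with $p=1/(2B)$. For small $\eta$, on a set of $\mu$-mass at least $1/2$ we have $\Delta_{U'}\le R/100$ for all remaining $U'$. By \eqref{eq:good}, this set lies in $C(U_0)$, so $w(C(U_0))\ge1/(2\kappa)$.

By maximality, some chosen $U$ has a state $s\in C(U)\cap C(U_0)$. Adding $\Gamma(U,U_0,s)$ and $\Gamma(U_0,U,s)$ shows that $w^T|U-U_0-a\one|\le2R/25$ for some constant $a$. Both vectors are centered, so $|a|\le2R/25$. Therefore $w^T|e_U|\le4R/25+6R/100<R/2$, and $U$ is $R/2$-close.

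\textbf{Total cost.} An $R$-close vector has $\|e_V\|_\infty\le2DR$. So after $O(\log(N\tau/(\eta\epsilon)))$ stages, some member of the list passes \eqref{eq:test}. Logarithmically many repetitions of each randomized step make the total failure probability at most $\delta$. The bound $B$ depends on $\eta$ only through $\log\log(1/\eta)$. Hence all the requirements on $\eta$ can be met with $1/\eta=\tO((\kappa\tau)^{O(1)})$, and each stage then takes time $\tO(N(\kappa\tau)^{O(1)})$.
\end{proof}

\section{Characterization of the access time} \label{sec:access}

The next lemma relates $H_w$ to familiar quantities. Its first two parts show that Theorem \ref{thm:access} recovers the classical bound and the hitting-time bound, up to logarithms, for any $w$.

\begin{lemma} \label{lem:access}
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $H_w\le1/(1-\gamma)$.
\item[(ii)] If $P^*$ is irreducible with maximal expected hitting time $t_{\rm hit}$, then $H_w\le2t_{\rm hit}$.
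\item[(iii)] If $(P^*)^t(s,\cdot)\ge\beta w$ for all $s$, with $t\ge1$ and $\beta>0$, then $H_w\le2t/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), stop at the first restart.

For (ii), part (i) lets us assume $(1-\gamma)t_{\rm hit}\le1/2$. Let $x$ be the maximal expected hitting time of $P_w$. A restart occurs before the optimal chain hits a given state with probability at most $(1-\gamma)t_{\rm hit}$. Hence $x\le t_{\rm hit}+x/2$. Now draw a state from $w$ and wait until it is hit.

For (iii), if $\gamma^t<1/2$, then $1/(1-\gamma)<2t$ and (i) applies. Otherwise $P_w^t(s,\cdot)\ge\beta w/2$. Observe the chain every $t$ steps, and after a move from $s$ to $s'$ stop with probability $\beta w(s')/(2P_w^t(s,s'))$. Each observation stops the chain with probability $\beta/2$, and the stopped state has law $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $w'$ be $w$ conditioned on $\{s:w(s)\ge1/(2n)\}$. Then $w'\le2w\le2\kappa\mu$, and $\mu\ge1/(2n\kappa)$ on the support of $w'$. For $t=\tau\lceil\log_2(4n\kappa)\rceil$, inequality \eqref{eq:mixing} gives
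\[
(P^*)^t(s,s')\ge\mu(s')/2\ge w'(s')/(4\kappa)
\]
on that support. Thus $H_{w'}\le8\kappa t$, and we apply Theorem \ref{thm:access} to $w'$.
\end{proof}

Finally, we show that Value Iteration itself does not benefit from a small access time. The statement covers all learning rates in $(0,1]$, as well as anchoring and averaging.

\begin{proposition} \label{prop:vi}
Let $n=2^k\ge8$ and $\gamma\in[1-1/n,1]$. There is an MDP with $n$ states, two actions and $N=3n$, whose unique optimal policy reaches exactly the uniform distribution in $k$ steps, with the following property. Let $V_0=0$, and let each $V_{t+1}$ be a convex combination of the vectors $V_i$ and $\T V_i$ with $i\le t$. Then for $t\le n/4-1$ and $\epsilon<1/(3n)$, no policy greedy for $V_t$ is $\epsilon$-optimal.
\end{proposition}

\begin{proof}
The states are binary strings of length $k$. The action \emph{move} deletes the first bit and appends a random one, with reward $0$. The action \emph{stay} keeps the state, with reward $-1/n$. Moving everywhere is the unique optimal policy. Let $j=0\cdots01$, and for now start from the indicator vector $\chi$ of $j$.

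Let $\varphi_t(s)$ be the probability that the optimal chain started at $s$ visits $j$ at one of the times $0,\dots,t$. Then $\T\varphi_t\le\varphi_{t+1}$ and $(\T V)(j)\ge\gamma V(j)-1/n$. Induction gives $V_t\le\varphi_t$ and $V_t(j)\ge1-2t/n$.

Started from $j$, the chain is at $j$ at time $i$ with probability $0$ for $1\le i<k$, and with probability $1/n$ for $i\ge k$. So at $j$, moving has value at most $(t+1)/n\le1/4$, while staying has value at least $1-2(t+1)/n\ge1/2$. The greedy policy stays at $j$ and loses $1/n$ per step.

Now replace the rewards by $(r(s,a)+\gamma P_{sa}\chi-\chi(s)+2)/3\in[0,1]$. The iterates started from $0$ become $(V_t-\chi)/3$ plus constants. Greedy and optimal policies are unchanged, and losses are divided by $3$.
\end{proof}

On these MDPs, with $\epsilon=1/(4n)$, Value Iteration needs time $\Omega(n^2)$, while Theorem \ref{thm:main} gives $\tO(n)$.

\section{Conclusion}

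Rapid mixing of a single optimal policy, together with a one-sided estimate of its stationary distribution, makes an MDP solvable in nearly linear time at every discount factor. The optimal chain controls only an average of the error. Sweeps of the Bellman operator cannot exploit this, whereas a solver that updates each coordinate at its own rate can.

We do not know whether the dependence on $\kappa$ can be made polylogarithmic, which would remove the need for any estimate of $\mu$. The polynomial in Theorem \ref{thm:main}(b) has high degree and was not optimized. We have also not analyzed finite-precision arithmetic.

\end{document}
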